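# Nonconvex Penalized Quantile Regression under Arbitrary Heterogeneity in Ultra-high Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile regression is used to analyze heterogeneous data, but its oracle theory assumes that the error densities of all observations are comparable. We remove this assumption and determine the cost of doing so. The errors are independent with $\tau$th quantile zero, and they may have arbitrarily different scales, atoms or no density. Let $n$ be the sample size, $p$ the number of covariates and $q$ the number of active ones. We introduce an index $\kappa$ of the active design. For bounded inactive covariates and under a minimum signal condition, we prove that the oracle estimator is a local minimizer of the SCAD or MCP penalized quantile loss once the tuning parameter dominates $\kappa+\sqrt{(\log p)/n}$. A converse holds for each design in general position that satisfies a mild dimension condition. For log-concave designs with $q=o(n)$ the threshold is $n^{-1/4}+\sqrt{(q+\log p)/n}$. The term $n^{-1/4}$ is caused by heterogeneity, and it is needed even in a fixed model with two covariates and normal errors. Under the conditions of Wang, Wu and Li (2012), we reduce their term $q/\sqrt n$ to $\sqrt{q/n}$ and show that this order is optimal.

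KEY WORDS: Heterogeneity, Oracle property, Penalized quantile regression, Regression rank scores, SCAD

## 1 Introduction

High-dimensional data are often heterogeneous, with a noise level that varies by orders of magnitude across observations. Quantile regression (Koenker and Bassett, 1978) suits such data because it specifies only one quantile of each error distribution. To select variables, it is commonly combined with the SCAD penalty (Fan and Li, 2001) or the MCP (Zhang, 2010).

Wang, Wu and Li (2012, Theorem 2.4) proved that the oracle estimator is a local minimizer of the resulting objective function with probability tending to one. They assume that $q=O(n^{c_1})$ with $c_1<1/2$, and that the error densities are uniformly bounded away from zero and infinity near the origin. Their tuning parameter must satisfy $\lambda\gg q/\sqrt n+\sqrt{(\log p)/n}$, where $x_n\gg y_n$ means $x_n/y_n\to\infty$.

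Later work has strengthened the conclusion. Fan, Xue and Zou (2014) showed that the local linear approximation algorithm finds the oracle estimator for signals of order $\sqrt{q(\log p)/n}$. Fan, Fan and Barut (2014) obtained an oracle property for weighted $L_1$ penalties. Tan, Wang and Zhou (2022) reached signals of order $\sqrt{(\log p)/n}$ for a smoothed loss. Jacobson, Ham and Sherwood (2026) recovered the oracle estimator uniformly over quantiles when $\lambda\gg\sqrt{q\log(p\vee n)/n}$.

All of these results keep the two-sided density bound, and the last three add smoothness. The bound limits the very heterogeneity that motivates the method. It fails, for example, in the simulation model of Wang, Wu and Li (2012). In fixed dimension, Knight (1998) and Cho, Han and Phillips (2009) derived limit laws for the unpenalized estimator without a finite density. We know of no oracle theory of this kind.

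In this paper we establish the oracle property for arbitrary independent errors. The required size of $\lambda$ is governed by an index $\kappa$ of the active design (Theorem 2.4), and this is sharp design by design (Theorem 2.5). Every design has $\kappa$ at least of order $n^{-1/4}+\sqrt{q/n}$, and log-concave designs attain this order (Lemma 2.2). We also give a result for milder heterogeneity (Theorem 2.7). It contains the theorem of Wang, Wu and Li (2012), with $\sqrt{q/n}$ in place of $q/\sqrt n$.

The main technical difficulty is that the usual linearization is unavailable. The expected loss has no Hessian, and the oracle estimator has no fixed rate of convergence. We instead count the observations that lie between the true and the fitted hyperplanes, by comparing the fits to two independent copies of the error signs. The comparison uses only the monotonicity of the subgradient of the check function, so the sizes of the errors drop out.

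Section 2 gives the setup and the results, and Section 3 presents three examples. Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Nonconvex Penalized Quantile Regression

### 2.1 The Methodology

Fix $\tau\in(0,1)$ and consider the model
$$Y_i=x_i^T\beta_0+\epsilon_i,\qquad P(\epsilon_i<0)\le\tau\le P(\epsilon_i\le0),\qquad i=1,\dots,n,\tag{1}$$
where $x_i=(1,x_{i1},\dots,x_{ip})^T$. The errors are independent, with distribution functions $F_i$ that may depend on $n$ and on the whole design. The design is fixed; if it is random, we condition on it.

The nonzero slopes are $\beta_{01},\dots,\beta_{0q}$, where $1\le q<p$, and $\beta_{\min}=\min_{1\le j\le q}|\beta_{0j}|$. Put $d=q+1$ and $z_i=(1,x_{i1},\dots,x_{iq})^T$. We assume that the matrix $Z$ with rows $z_i^T$ has rank $d$, and we denote its column space by $\mathcal L$. The column of the $j$th covariate is $X_j$.

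The penalized objective function is
$$Q(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-x_i^T\beta)+\sum_{j=1}^pp_\lambda(|\beta_j|),$$
where $\rho_\tau(t)=t(\tau-\mathbf 1\{t<0\})$ and $p_\lambda$ is the SCAD penalty or the MCP with shape parameter $a$. We use three properties of these penalties: $p_\lambda(t)\le\lambda t$, $p_\lambda(t)/t\to\lambda$ as $t\downarrow0$, and $p_\lambda$ is constant on $[a\lambda,\infty)$.

An *oracle estimator* $\hat\beta$ is any minimizer of the unpenalized loss subject to $\beta_j=0$ for $j>q$. It need not be unique. We write $\mathcal O$ for the event that every oracle estimator is a local minimizer of $Q$.

### 2.2 Regression Rank Scores and a Local Optimality Condition

Let $\mathcal D$ be the set of maximizers of $\epsilon^T\alpha$ over $\{\alpha\in[\tau-1,\tau]^n:Z^T\alpha=0\}$. Its elements are the centered regression rank scores of Gutenbrunner and Jurečková (1992). For any oracle estimator, put $u_i=x_i^T(\hat\beta-\beta_0)$. Linear programming duality gives
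$$\mathcal D=\{\alpha:Z^T\alpha=0,\ \alpha_i\in\partial\rho_\tau(\epsilon_i-u_i)\text{ for all }i\}.\tag{2}$$
Define
$$\Lambda=\min_{\alpha\in\mathcal D}\max_{j>q}n^{-1}|X_j^T\alpha|.$$
The sufficiency part of the next lemma is essentially the criterion used by Wang, Wu and Li (2012).

**Lemma 2.1** *Let $\hat\beta$ be an oracle estimator with $\min_{1\le j\le q}|\hat\beta_j|>a\lambda$. It is a local minimizer of $Q$ if $\Lambda<\lambda$, and it is not if $\Lambda>\lambda$.*

We may write $\epsilon_i=F_i^{-1}(U_i)$ with independent uniform variables $U_i$. Put $\psi_i=\tau-\mathbf 1\{U_i\le\tau\}$. The $\psi_i$ are i.i.d. with mean zero, and (1) gives $\psi_i\in\partial\rho_\tau(\epsilon_i)$. Let
$$N=\min_{\alpha\in\mathcal D}\|\psi-\alpha\|_1 .$$
Apart from points lying on the two hyperplanes, $N$ is the number of observations between the true and the fitted hyperplanes. If the inactive covariates are bounded by $M$, then
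$$\Lambda\le\max_{j>q}n^{-1}|X_j^T\psi|+MN/n.\tag{3}$$
Hoeffding's inequality controls the first term, so the problem is to bound $N$.

### 2.3 Asymptotic Properties

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For $I\subseteq\{1,\dots,n\}$ write $\|v\|_I=\sum_{i\in I}|v_i|$, and define
$$R_k=\max_{|I|=k}E\sup\{\sigma^Tv:v\in\mathcal L,\ \|v\|_I\le1\},\qquad \kappa=\frac1n\min\{k:R_k\le1\}.$$
Since $R_n\le1$, the index $\kappa$ is well defined. Informally, $n\kappa$ is the smallest $k$ such that any $k$ observations can balance a typical score of the whole sample. The index depends only on $\mathcal L$. To pass from fitted values to coefficients we use
$$\nu=\min_{|H|\ge n/2}\ \inf\Big\{|H|^{-1}\|Z\delta\|_H:\ \delta=(\delta_0,\dots,\delta_q)^T,\ \max_{1\le j\le q}|\delta_j|=1\Big\}.$$

The main theorem uses only the first two of the following conditions.

(A1) (Condition on the inactive covariates) For some $M\ge1$, $|x_{ij}|\le M$ for all $i$ and all $j>q$.

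(A2) (Condition on the smallest signal) We have $\nu>0$ and $\beta_{\min}\ge a\lambda+2\omega/\nu$, where $\omega>0$ is such that $F_i(\omega)\ge\tau+\lambda$ and $F_i(-\omega)\le\tau-\lambda$ for at least half of the indices $i$.

(A3) (Log-concave design) The vectors $(x_{i1},\dots,x_{iq})^T$ are i.i.d. with a log-concave density. The smallest eigenvalue of their covariance matrix is bounded away from zero, and $q=o(n)$.

(A4) (Fixed design with small leverage) The smallest eigenvalue of $n^{-1}Z^TZ$ is bounded away from zero, and $h=\max_iz_i^T(Z^TZ)^{-1}z_i$ satisfies $h\log n\to0$.

(A5) (Growth at the quantile) For some constants $f_0,t_0>0$, we have $F_i(t)\ge\tau+f_0t$ and $F_i(-t)\le\tau-f_0t$ for all $i$ and $0<t\le t_0$.

Condition (A2) compares the signal with the noise and does not restrict the form of the $F_i$. A finite $\omega$ exists whenever $\lambda<\min(\tau,1-\tau)$, and shrinking any of the errors preserves the condition. Under (A5) one can take $\omega=\lambda/f_0$ for small $\lambda$.

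Lemma 2.2 evaluates $\kappa$, and Lemma 2.3 shows that $\kappa$ controls $N$.

**Lemma 2.2** *(i) For every design, $\kappa\ge R_n\ge\sqrt{d/(2n)}$ and $\kappa\ge cn^{-1/4}$, where $c>0$ is universal.*

*(ii) Under (A3), $\kappa=O_p(n^{-1/4}+\sqrt{q/n})$, and there is a constant $\nu_0>0$ with $P(\nu\ge\nu_0)\to1$.*

**Lemma 2.3** *There is $c>0$, depending only on $\tau$, such that for every design and all errors satisfying (1),*
$$P(N>nt)\le3\exp(-ct^2/\kappa^2),\qquad t>0.$$

These lemmas lead to our main result, which holds for every sample size.

**Theorem 2.4** *Assume (A1) and (A2). For either the SCAD penalty or the MCP,*
$$P(\mathcal O)\ge1-2p\exp\Big(-\frac{n\lambda^2}{2M^2}\Big)-5\exp\Big(-\frac{c\lambda^2}{M^2\kappa^2}\Big),$$
*where $c>0$ depends only on $\tau$. In particular, $P(\mathcal O)\to1$ if $\lambda\gg M\{\kappa+\sqrt{(\log p)/n}\}$.*

In the following converse, the active design and the coefficients are given in advance.

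**Theorem 2.5** *There is $c_0>0$, depending only on $\tau$, with the following property. Suppose that every $d$ rows of $Z$ are linearly independent, that $R_n\le c_0$, that $\beta_{\min}>a\lambda$, and that*
$$\lambda\le c_0\min\Big\{1,\ \kappa+\sqrt{n^{-1}\log(p-q+1)}\Big\}.$$
*Then there are inactive covariates satisfying (A1) with $M=1$, and independent errors satisfying (1) and (A2), such that with probability at least $c_0$ no oracle estimator is a local minimizer of $Q$. Each error has a density that is positive near zero.*

The condition $R_n\le c_0$ is mild, because $R_n\le\sqrt{2h\log(2n)}$ by (10) below. The next corollary follows from Theorem 2.4 and Lemma 2.2(ii) by conditioning on the design.

**Corollary 2.6** *Assume (A3), (A1) with $M$ fixed, and (A2) with $\nu_0$ in place of $\nu$. Then $P(\mathcal O)\to1$ if*
$$\lambda\gg n^{-1/4}+\sqrt{(q+\log p)/n}.$$

REMARK. By Lemma 2.2(i), when $p\ge2q$ no design covered by Theorem 2.5 has a threshold of smaller order. When $q\ge n^{1/4}$, the requirement on $\lambda$ in Corollary 2.6 is implied by that of Wang, Wu and Li (2012), although no density is assumed.

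Smaller values of $\lambda$ suffice if the heterogeneity is limited on average. Define
$$\gamma=\inf_{t>0}\Big\{\frac1n\sum_{i=1}^nP(|\epsilon_i|\le t)+\frac q{nt}\Big\}.$$

**Theorem 2.7** *Assume (A1), (A4) and (A5). Then $P(\mathcal O)\to1$ if*
$$\lambda\gg M\big\{\min(\kappa,\gamma)+\sqrt{(\log p)/n}\big\}\quad\text{and}\quad\beta_{\min}-a\lambda\gg\sqrt{q/n}+q\sqrt{h/n}.$$
*If the errors are identically distributed, $\min(\kappa,\gamma)$ may be replaced by $\sqrt{h\log n}$.*

REMARK. Conditions (C1)–(C4) of Wang, Wu and Li (2012) imply (A1), (A4) and (A5), with $h=O(q/n)$ and $\gamma=O(\sqrt{q/n})$. Their remaining assumptions give $\beta_{\min}\gg\lambda\gg q/\sqrt n+\sqrt{(\log p)/n}$. Theorem 2.7 therefore contains their theorem, and shows that $\beta_{\min}\gg\lambda\gg\sqrt{(q+\log p)/n}$ is enough under (C1)–(C4). With the stated signal condition, it also permits any $q=o(n/\log n)$. The last assertion shows that the term $n^{-1/4}$ comes from differences among the $F_i$, and not from the irregularity of a common distribution.

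## 3 Examples

The limits claimed in Sections 3.1 and 3.2 are proved in the Appendix.

### 3.1 A Fixed Model with Threshold $n^{-1/4}$

The errors in Theorem 2.5 depend on $n$, but the phenomenon does not require this. Let $\tau=1/2$, let $x_{i1}$ be i.i.d. uniform on $[-1,1]$, and let $x_{i2}=\operatorname{sgn}(x_{i1})$. Consider
$$Y_i=x_{i1}+x_{i1}^4e_i,$$
where the $e_i$ are i.i.d. $N(0,1)$ and independent of the covariates. Here $q=1$ and $p=2$. For some $c>0$,
$$n^{1/4}\Lambda\ \to\ c\,|N(0,1)|^{1/2}\quad\text{in distribution}.\tag{4}$$
Hence, for $\lambda\to0$, we have $P(\mathcal O)\to1$ if and only if $n^{1/4}\lambda\to\infty$. In particular, the theorem of Wang, Wu and Li (2012) becomes false if its density condition is simply deleted.

### 3.2 Bounded Densities with Threshold $\sqrt{q/n}$

Let $d\to\infty$ with $d^2=o(n)$ and $d$ dividing $n$. Take a balanced one-way layout with $d$ groups, parametrized so that $Z^TZ=nI_d$ and hence $\|z_i\|_2^2=d$. A sufficiently small perturbation puts the design in general position. Set all active slopes equal to one.

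There are an inactive covariate with entries $\pm1$, and errors whose densities on $[-1,1]$ lie between $\min(\tau,1-\tau)/2$ and $1$, such that
$$P\big(\Lambda>c\sqrt{q/n}\big)\to1\tag{5}$$
for some $c>0$. Thus $P(\mathcal O)\to0$ if $\lambda\le c\sqrt{q/n}$. The order $\sqrt{q/n}$ cannot be improved under the conditions of Wang, Wu and Li (2012).

### 3.3 The Simulation Model of Wang, Wu and Li

In that model $Y_i=x_{i6}+x_{i,12}+x_{i,15}+x_{i,20}+0.7x_{i1}e_i$. The covariate $x_{i1}$ is uniform on $(0,1)$, the other covariates are standard normal, and $e_i$ is an independent standard normal variable. Thus $\epsilon_i=0.7x_{i1}\{e_i-\Phi^{-1}(\tau)\}$. Its conditional density at zero is proportional to $1/x_{i1}$, which is unbounded and has infinite mean.

Theorem 2.7 nevertheless applies. Condition (A5) holds because $x_{i1}\le1$. We have $q\le5$, $h=O_p(n^{-1}\log n)$ and $M=O_p(\sqrt{\log(np)})$. Marginally $P(|\epsilon_i|\le t)=O(t\log(1/t))$, so taking $t=(n\log n)^{-1/2}$ gives $\gamma=O_p(\sqrt{(\log n)/n})$. Hence $P(\mathcal O)\to1$ whenever $\lambda\to0$ and $\lambda\gg n^{-1/2}\log(np)$.

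## 4 Discussions

We have shown that the oracle property of nonconvex penalized quantile regression survives arbitrary heterogeneity, and we have found the order of the tuning parameter that this requires.

The results have three limitations. First, like the theorem of Wang, Wu and Li (2012), they identify the oracle estimator as a local minimizer and do not say which local minimizer an algorithm returns. Second, $\kappa$ can be of order one for discrete designs. Theorem 2.7 still applies to such designs, but we have not determined their threshold under arbitrary errors. Third, our optimality claims concern $\lambda$ for bounded inactive covariates. We do not claim that the dependence on $M$, or the terms added to $a\lambda$ in the signal conditions, are optimal.

## References

[1] Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G. and Wojtaszczyk, P. (2011). Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis*, **43**, 1457–1472.

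[2] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[4] Cho, J. S., Han, C. and Phillips, P. C. B. (2009). LAD asymptotics under conditional heteroskedasticity with possibly infinite error densities. Cowles Foundation Discussion Paper 1703.

[5] Fan, J., Fan, Y. and Barut, E. (2014). Adaptive robust variable selection. *The Annals of Statistics*, **42**, 324–351.

[6] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, **96**, 1348–1360.

[7] Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, **42**, 819–849.

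[8] Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics*, **20**, 305–330.

[9] Jacobson, T., Ham, D. and Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

[10] Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, **35**. arXiv:2412.15044.

[11] Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, **26**, 755–770.

[12] Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, **46**, 33–50.

[13] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[14] Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *The Annals of Probability*, **41**, 3081–3111.

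[15] Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *Journal of the Royal Statistical Society, Series B*, **84**, 205–233.

[16] Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *Journal of the American Statistical Association*, **107**, 214–222.

[17] Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, **38**, 894–942.

## Appendix: Technical Proofs

The positive constants $c$ and $C$ do not depend on $n$, and their values may change. Put $\tau_0=\min(\tau,1-\tau)$ and $s_i=\operatorname{sgn}(\psi_i)$, so that $\epsilon_i=s_i|\epsilon_i|$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$.

The vector $u$ minimizes the convex function $\Delta(v)=\sum_i\{\rho_\tau(\epsilon_i-v_i)-\rho_\tau(\epsilon_i)\}$ over $\mathcal L$. The identity of Knight (1998) takes the form
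$$\Delta(v)=\sum_i(s_iv_i-|\epsilon_i|)_+-\psi^Tv,\qquad E\Delta(v)=\sum_i\int_0^{v_i}\{F_i(t)-\tau\}\,dt,\tag{6}$$
and each integral is nonnegative.

For $\alpha\in\mathcal D$ we write $b=\psi-\alpha$. By the definition of $\mathcal D$, such a vector $b$ minimizes the cost $\sum_i|\epsilon_i||b_i|$ subject to
$$s_ib_i\in[0,1]\ \text{ for all }i,\qquad b^Tv=\psi^Tv\ \text{ for all }v\in\mathcal L.\tag{7}$$
By duality, the minimum cost is $W=-\Delta(u)$. By (2),
$$b_i=0\ \text{ if }s_iu_i<|\epsilon_i|,\qquad|b_i|=1\ \text{ if }s_iu_i>|\epsilon_i|.\tag{8}$$
In particular, $b_iu_i\ge0$.

**Proof of Lemma 2.1.** Let $\ell(\beta)$ be the unpenalized loss. Near $\hat\beta$, the penalty on the active coordinates is constant. By (2) and the subgradient inequality, $\ell(\beta)\ge\ell(\hat\beta)-\Lambda\sum_{j>q}|\beta_j|$. If $\Lambda<\lambda$, then $p_\lambda(t)\ge\Lambda t$ for small $t$, so $\hat\beta$ is a local minimizer.

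Conversely, let $\hat\beta$ be a local minimizer of $Q$. Since $p_\lambda(t)\le\lambda t$, it is also a local minimizer of the convex function $\ell(\beta)+\lambda\sum_{j>q}|\beta_j|$. Zero is then a subgradient of this function at $\hat\beta$, and (2) gives $\Lambda\le\lambda$. □

The remaining proofs rely on two lemmas. For $\mathcal V\subset\mathbb R^n$, put $\mathcal R(\mathcal V)=E\sup_{v\in\mathcal V}\sigma^Tv$.

**Lemma 4.1** *Let $\mathcal V=-\mathcal V$ be compact, and let $\mathcal R=\mathcal R(\mathcal V)$. Then $\|v\|_2\le\sqrt2\,\mathcal R$ for all $v\in\mathcal V$. If $g_1,\dots,g_n$ are independent random $L$-Lipschitz functions with $g_i(0)=0$, then $G=\sup_{v\in\mathcal V}\sum_i\{g_i(v_i)-Eg_i(v_i)\}$ satisfies*
$$P(G\ge t)\le2\exp\{-t^2/(8L\mathcal R)^2\},\qquad t>0.$$

*Proof.* The first claim follows from Khintchine's inequality $\|v\|_2\le\sqrt2\,E|\sigma^Tv|$. Symmetrization and the contraction principle give $EG\le2L\mathcal R$.

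Let $v^*$ attain the supremum, and let $G_i$ be the infimum of $G$ over the possible values of $g_i$. Then $G-G_i\le2L|v_i^*|$, so $\sum_i(G-G_i)^2\le8L^2\mathcal R^2$. Theorem 6.7 of Boucheron, Lugosi and Massart (2013) states that $\sum_i(G-G_i)^2\le\vartheta$ implies $P(G>EG+t)\le e^{-t^2/(2\vartheta)}$. This gives the claim for $t\ge4L\mathcal R$. For smaller $t$ the stated bound exceeds one. □

**Lemma 4.2** *If $w\in[0,1]^n$ and $\sum_iw_i\ge k$, then $\mathcal R(\{v\in\mathcal L:\sum_iw_i|v_i|\le1\})\le R_k$. Moreover, $kR_k$ is nonincreasing in $k$, so that*
$$R_k\le n\kappa/k\qquad\text{for }k\ge n\kappa.\tag{9}$$

*Proof.* We may assume that $R_k<\infty$ and, after decreasing $w$, that $\sum_iw_i=k$. Then $w=\sum_I\theta_I\mathbf 1_I$ is a convex combination of indicators of sets of size $k$. For nonzero $v\in\mathcal L$, convexity of $t\mapsto1/t$ gives
$$\frac{|\sigma^Tv|}{\sum_iw_i|v_i|}\le\sum_I\theta_I\frac{|\sigma^Tv|}{\|v\|_I}.$$
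Taking suprema and expectations proves the first claim. Applying it to $w=(k/k')\mathbf 1_{I'}$ with $|I'|=k'\ge k$ gives $k'R_{k'}\le kR_k$. □

For $v\in\mathcal L$ we have $\sigma^Tv=(\Pi\sigma)^Tv$. Each coordinate of $\Pi\sigma$ is sub-Gaussian with variance factor at most $h$. Hence
$$R_n\le E\|\Pi\sigma\|_\infty\le\sqrt{2h\log(2n)}.\tag{10}$$

**Proof of Lemma 2.2.** (i) Lemma 4.2 gives $nR_n\le n\kappa R_{n\kappa}\le n\kappa$. Choosing $v$ proportional to $\Pi\sigma$ gives $R_n\ge n^{-1/2}E\|\Pi\sigma\|_2$. If $e_1,\dots,e_d$ is an orthonormal basis of $\mathcal L$, then
$$E\|\Pi\sigma\|_2\ge d^{-1/2}\sum_lE|\sigma^Te_l|\ge\sqrt{d/2}.$$

For the last bound, let $k=n\kappa$. We may assume $k\le3n/4$. Since $d\ge2$, there is $y\in\mathcal L$ with $\sum_iy_i=0$ and $\|y\|_2^2=n$. At least $3n/4$ of its coordinates lie in $[-2,2]$. After sorting, they contain at least $3n/(8k)$ disjoint groups of $k$ consecutive values. One such group $I$ has range at most $32k/(3n)$. Subtracting its midpoint from every coordinate of $y$ gives $v\in\mathcal L$ with $\|v\|_I\le16k^2/(3n)$ and $\|v\|_2\ge\sqrt n$. By Lemma 4.1, $1\ge R_k\ge cn^{3/2}/k^2$, so $\kappa\ge cn^{-1/4}$.

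(ii) Standardizing the active covariates leaves $\kappa$ unchanged. We therefore take $z_i=(1,\zeta_i^T)^T$, where $\zeta_i$ is log-concave with mean zero and identity covariance, and we write $\delta=(\delta_0,\tilde\delta^T)^T$. Marginals of $\zeta_i$ are again isotropic and log-concave. We use three known facts, in which $K$ is a universal constant.

- An isotropic log-concave density on $\mathbb R^m$ is bounded by $K^m$. This is the slicing theorem (Klartag and Lehec, 2025).
- For $m=1$ such a density has uniformly exponential tails, so its value at $y$ is at most $K/|y|$.
- If $n\ge Kq$, the largest eigenvalue $\Gamma$ of $n^{-1}\sum_i\zeta_i\zeta_i^T$ satisfies $E\Gamma\le K$ (Srivastava and Vershynin, 2013).

Put $k=\lceil n^{3/4}+\sqrt{nd}\rceil$, $\mu=k/n$ and $m_0=\lceil\log(1/\mu)\rceil$. Then $\mu\to0$.

*Step 1: empirical and true probabilities.* Let $\mathcal C$ be the class of sets $\{z:\sum_{l\le m_0}|z^T\delta^l|\le1\}$ with $\delta^l\in\mathbb R^d$. Membership of $2n$ given points is decided by $2^{m_0+1}n$ affine inequalities in $m_0d$ parameters. By Sauer's lemma, the shatter coefficient of $\mathcal C$ satisfies
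$$\log\mathcal S(2n)\le(m_0d+1)\log\frac{e\,2^{m_0+1}n}{m_0d+1}=O\{d\log^2(n/d)\}=o(k).$$
Let $P_n$ be the empirical distribution of the $z_i$. The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) bounds the probability that $\sup_{\mathcal C}(P_n-P)/\sqrt{P_n}>t$ by $4\mathcal S(2n)e^{-nt^2/4}$. Take $t^2=\mu/8$. With probability tending to one,
$$P(D)\ge P_n(D)/2\quad\text{for all }D\in\mathcal C\text{ with }P_n(D)\ge\mu/2.\tag{11}$$
We work on this event.

*Step 2: a volume bound.* Fix $I$ with $|I|=k$, and let $B=\{\delta:\|Z\delta\|_I\le1\}$. Take $\delta^1,\dots,\delta^m\in B$ with $m\le m_0$. At least $k/2$ indices $i\in I$ satisfy $\sum_l|z_i^T\delta^l|\le2m/k$. By (11),
$$P\Big(\sum_{l\le m}|z^T\delta^l|\le2m/k\Big)\ge\mu/4.\tag{12}$$
Let $\mathrm{vol}$ be the $m$-dimensional volume of the parallelepiped spanned by $\tilde\delta^1,\dots,\tilde\delta^m$. If it is positive, the vector $(z^T\delta^l)_{l\le m}$ has density at most $K^m/\mathrm{vol}$. The $L_1$ ball of radius $2m/k$ in $\mathbb R^m$ has volume at most $(4e/k)^m$. Hence
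$$\mathrm{vol}\le(4/\mu)(4eK/k)^m.\tag{13}$$

Next, let $\delta\in B$ with $|\delta_0|>4/k$. By (12) with $m=1$, we have $\tilde\delta\ne0$. Within distance $2/k$ of $-\delta_0$, the density of $\zeta^T\tilde\delta$ is at most $2K/|\delta_0|$. So (12) gives $\mu/4\le8K/(k|\delta_0|)$. Therefore $|\delta_0|\le C/(k\mu)$ on all of $B$. Together with (13) for $m=1$, this shows that $B$ is compact.

*Step 3: the widths of $B$.* We use the greedy selection familiar from approximation theory (Binev et al., 2011). For $l=1,\dots,m_1=\min(m_0,q)$, choose $\delta^l\in B$ to maximize the distance from $\tilde\delta^l$ to the span of $\tilde\delta^1,\dots,\tilde\delta^{l-1}$. Call this distance $r_l$. Then $r_1\ge r_2\ge\cdots$, and the first $m$ vectors span volume $r_1\cdots r_m$. By (13),
$$r_m\le(4eK/k)(4/\mu)^{1/m}.$$
Consequently $\sum_lr_l\le(C/k)(\mu^{-1}+m_0\mu^{-1/2})\le C/(k\mu)$.

Let $e_1,\dots,e_{m_1}$ be the Gram–Schmidt vectors of the $\tilde\delta^l$. Every $\delta\in B$ satisfies $|e_l^T\tilde\delta|\le r_l$. The component of $\tilde\delta$ orthogonal to all the $e_l$ is zero if $m_1=q$. Otherwise its norm is at most $r_{m_0}\le C/k$. With $S=\sum_i\sigma_i\zeta_i$, we obtain
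$$E_\sigma\sup_{\delta\in B}\sigma^TZ\delta\le\frac{C\sqrt n}{k\mu}+\sum_lr_lE_\sigma|e_l^TS|+\frac CkE_\sigma\|S\|_2\le C(1+\sqrt\Gamma)\Big(\frac{n^{3/2}}{k^2}+\frac{\sqrt{nq}}k\Big).$$
The bound is uniform in $I$, so $R_k=O_p(1)$. Lemma 4.2 then gives $n\kappa\le\lceil k\max(1,R_k)\rceil=O_p(k)$.

*Step 4: the bound on $\nu$.* Suppose that $|H|\ge n/2$ and $\|Z\delta\|_H\le|H|$. Then $P_n(|z^T\delta|\le2)\ge1/4$, and (11) gives $P(|z^T\delta|\le2)\ge1/8$. Hence $\|\tilde\delta\|_2\le32K$. By the eigenvalue bound in (A3), the slopes in the original coordinates are also bounded by a constant. Thus $\nu\ge\nu_0$. □

**Proof of Lemma 2.3.** We show that for every $k$ with $R_k<\infty$,
$$P(N>k)\le3\exp(-c/R_k^2).\tag{14}$$
For $\kappa\le t<1$, the lemma follows by taking $k=\lfloor nt\rfloor$, since (9) gives $R_k\le2\kappa/t$. The case $t<\kappa$ is trivial when $c\le1$, and the case $t\ge1$ is trivial because $N\le n$.

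*Step 1: two reductions.* Write $U_i=\tau V_i$ if $s_i=-1$, and $U_i=\tau+(1-\tau)V_i$ if $s_i=1$. The $V_i$ are uniform and independent of $\psi$. We condition on them, so that $\epsilon_i$ becomes a fixed function of $\psi_i$.

We may also assume that no $\epsilon_i$ is zero. Indeed, let $N_m$ be the value of $N$ for the errors $\epsilon_i+s_i/m$. As $m\to\infty$, every limit point of their rank scores belongs to $\mathcal D$. Thus $N\le\liminf_mN_m$, and Fatou's lemma transfers (14) from $N_m$ to $N$. When no error is zero, (8) shows that $N>0$ implies $u\ne0$.

*Step 2: two copies.* For each value of $\psi$, fix a minimizer $u$ and a vector $b$ with $\|b\|_1=N$. By (7), $T=\sum_ib_iu_i$ equals $\psi^Tu$. Let $\psi'$ be an independent copy of $\psi$, with corresponding $u',b',N',T'$. By symmetry, the event $\mathcal E=\{N>k,\ N'>k,\ T\le T'\}$ satisfies
$$P(\mathcal E)\ge P(N>k)^2/2.\tag{15}$$

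Put $\chi_i=\mathbf 1\{\psi_i=\psi_i'\}$. We claim the following form of Young's inequality:
$$\chi_i(b_iu_i')_+\le b_iu_i+b_i'u_i'.\tag{16}$$
Both terms on the right are nonnegative, so suppose that $\chi_i=1$ and $b_iu_i'>0$. The two copies then have the same $\epsilon_i$. Consider the case $b_i>0$ and $u_i'>0$; the other case is symmetric. If $u_i'\le u_i$, then $b_iu_i'\le b_iu_i$. If $u_i'>u_i$, then (2) and the monotonicity of $\partial\rho_\tau$ give $b_i'\ge b_i$, so $b_iu_i'\le b_i'u_i'$. This proves (16). Summing over $i$, we find that on $\mathcal E$,
$$\sum_i\chi_i(b_iu_i')_+\le T+T'\le2\psi'^Tu'.\tag{17}$$

*Step 3: the probability of $\mathcal E$.* For $\psi$ with $N>k$, let $\mathcal V=\{v\in\mathcal L:\sum_i|b_i||v_i|\le1\}$. By Lemma 4.2, $\mathcal R(\mathcal V)\le R_k$, and in particular $\mathcal V$ is compact. Given $\psi$, the functions
$$g_i(t)=2\psi_i't-\chi_i(b_it)_+$$
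are independent and 3-Lipschitz, and $E\{g_i(t)\mid\psi\}\le-\tau_0(b_it)_+$. Let $G$ be the corresponding supremum in Lemma 4.1.

On $\mathcal E$, put $v=u'/\sum_i|b_i||u_i'|$, which lies in $\mathcal V$. By (17), $\sum_ig_i(v_i)\ge0$. Using (7), we get
$$G\ge\tau_0\sum_i(b_iv_i)_+=\frac{\tau_0}2\Big(\sum_i|b_iv_i|+b^Tv\Big)=\frac{\tau_0}2(1+\psi^Tv).$$
So either $G\ge\tau_0/4$ or $\psi^Tv\le-1/2$.

By Lemma 4.1, applied conditionally on $\psi$, the first alternative has probability at most $2\exp\{-\tau_0^2/(96R_k)^2\}$. Since $\|v\|_2\le\sqrt2R_k$, the second alternative implies
$$\psi^Tu'/\|u'\|_2\le-1/(2\sqrt2R_k).$$
The vector $u'$ is independent of $\psi$, so Hoeffding's inequality bounds the probability of this event by $\exp\{-1/(4R_k^2)\}$. Combining the two bounds with (15) proves (14). □

**Proof of Theorem 2.4.** Condition (A2) forces $\lambda\le1/2$. If $\kappa>1/2$, the asserted bound is therefore trivial for $c\le1$. Assume $\kappa\le1/2$.

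By Hoeffding's inequality, $\max_{j>q}n^{-1}|X_j^T\psi|<\lambda/2$ except with probability $2p\exp\{-n\lambda^2/(2M^2)\}$. By Lemma 2.3, $MN/n\le\lambda/2$ except with probability $3\exp\{-c\lambda^2/(M\kappa)^2\}$. When both bounds hold, (3) gives $\Lambda<\lambda$.

Let $H$ be the set of indices in (A2), and let $\mathcal V=\{v\in\mathcal L:\|v\|_H\le2|H|\omega\}$. By (9), $\mathcal R(\mathcal V)\le4|H|\omega\kappa$. If $\|v\|_H=2|H|\omega$, then (6) gives
$$E\Delta(v)\ge\lambda\sum_{i\in H}(|v_i|-\omega)=\lambda|H|\omega.$$
Apply Lemma 4.1 with $g_i(t)=\rho_\tau(\epsilon_i)-\rho_\tau(\epsilon_i-t)$. Except with probability $2\exp\{-\lambda^2/(32\kappa)^2\}$, we have $\Delta(v)>0$ for all such $v\in\mathcal L$. Since $\Delta$ is convex and $\Delta(0)=0$, every minimizer then satisfies $\|u\|_H<2|H|\omega$.

It follows that $\max_{1\le j\le q}|\hat\beta_j-\beta_{0j}|<2\omega/\nu$, and hence $\min_{1\le j\le q}|\hat\beta_j|>a\lambda$. Lemma 2.1 completes the proof. □

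**Proof of Theorem 2.5.** By Lemma 2.2(i), $d\le2nR_n^2$ and $n\kappa/d\ge1/(2R_n)$. For small $c_0$ we thus have $d\le n/2$, so that $\nu>0$, and also $\lambda<\tau_0$.

It suffices to construct bounded errors with $P(\Lambda>\lambda)\ge c_0$. Indeed, multiplying all errors by a small positive constant leaves $\Lambda$ unchanged and makes $\hat\beta-\beta_0$ uniformly small. Then (A2) holds and Lemma 2.1 applies. We give one construction for each term of the threshold and use the one for the larger term. The variables $V_i$ below are uniform on $(0,1)$ and independent of everything else.

*The term $\kappa$.* Let $k=\lfloor\tau_0(n\kappa-1)/4\rfloor$. Taking $c_0$ small makes $k/d$ as large as we wish. Since $R_{n\kappa-1}>1$, Lemma 4.2 gives $R_k>4/\tau_0$. Also $R_k<\infty$, because $k\ge d$. Fix a set $I$ attaining $R_k$.

Let $w_1,\dots,w_n$ be uniform signs independent of $\psi$, and let $J=\{i:s_i=w_i\}$. For all $j>q$ set $x_{ij}=w_i\mathbf 1\{i\in I\}$. For $\eta\in(0,1)$ set
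$$\epsilon_i=\begin{cases}\eta^2s_iV_i,&i\in J\cap I,\\ \eta\,s_iV_i,&i\in J\setminus I,\\ s_iV_i,&i\notin J.\end{cases}$$
Given $w$, these errors are independent, satisfy (1), and have densities that are positive near zero. Consider four events, none of which depends on $\eta$.

- $E_1$: $\psi^Tv>\|v\|_I$ for some $v\in\mathcal L$.
- $E_2$: $\psi^Tv<\sum_{i\in J}(s_iv_i)_+$ for all nonzero $v\in\mathcal L$.
- $E_3$: for every $v\in\mathcal L$, at least $\tau_0k/4$ indices $i\in I\cap J$ satisfy $s_iv_i\ge0$.
- $E_4$: $|\sum_{i\in I}w_i\psi_i|\le\tau_0k/16$.

Let $G=\sup\{\psi^Tv:v\in\mathcal L,\ \|v\|_I\le1\}$. For an independent copy $\psi'$, the variable $\psi_i-\psi_i'$ has the law of $\sigma_i|\psi_i-\psi_i'|$. The triangle inequality and Jensen's inequality therefore give $2EG\ge2\tau(1-\tau)R_k$. Hence $EG\ge\tau_0R_k/2>2$. Lemma 4.1 gives $EG^2\le128R_k^2$. By the Paley–Zygmund inequality, $P(E_1)\ge\tau_0^2/2048$.

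The functions $\psi_it-\mathbf 1\{i\in J\}(s_it)_+$ are 1-Lipschitz, with means at most $-\tau_0|t|/2$. Lemma 4.1, applied on the $L_1$ unit ball of $\mathcal L$, gives $P(E_2^c)\le2\exp\{-\tau_0^2/(16R_n)^2\}$.

By Sauer's lemma there are at most $(ek/d)^d$ patterns $(\mathbf 1\{v_i\ge0\})_{i\in I}$ with $v\in\mathcal L$. For a fixed pattern, $s_i$ and $w_i$ both have the prescribed sign with probability at least $\tau_0/2$. So Hoeffding's inequality gives $P(E_3^c)\le(ek/d)^d\exp(-\tau_0^2k/8)$. It also gives $P(E_4^c)\le2\exp(-\tau_0^2k/128)$. For small $c_0$, the four events hold together with probability at least $\tau_0^2/4096$.

Fix $(\psi,w,V)$ in their intersection and let $\eta\to0$. By (6),
$$0\ge\Delta(u)\ge\sum_{i\in J}(s_iu_i)_+-\psi^Tu-n\eta.$$
By $E_2$ and compactness of the unit sphere of $\mathcal L$, we get $\|u\|_\infty=O(\eta)$. Thus (8) gives $b_i=0$ for all $i\notin J$ once $\eta$ is small.

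By $E_1$ and (7), $b$ is not supported in $I$. So (8) gives $\|u\|_\infty\ge\eta\min_iV_i$. Any $d$ coordinates determine an element of $\mathcal L$ linearly. Hence, for small $\eta$, fewer than $d$ coordinates satisfy $|u_i|\le\eta^2$. Now $E_3$ and (8) give, for every $\alpha\in\mathcal D$ and $j>q$,
$$X_j^Tb=\sum_{i\in I\cap J}|b_i|\ge\tau_0k/4-d.$$
With $E_4$ and $d\le\tau_0k/16$, this yields $\Lambda\ge\tau_0k/(8n)\ge c\kappa$. By Fatou's lemma, there is $\eta>0$ for which this bound has probability at least $\tau_0^2/8192$. Averaging over $w$ shows that the same holds for some fixed $w$.

*The logarithmic term.* Take $\epsilon_i=s_iV_i$, and let the inactive covariates be independent uniform signs. Since $\epsilon$ has a density, almost surely $\mathcal D$ is a single point $\alpha$ and at most $d$ residuals vanish. So at least $n/2$ coordinates satisfy $|\alpha_i|\ge\tau_0$.

Condition on $\epsilon$, and let $m=\min\{\lceil\log_{11}(p-q+1)\rceil,\lfloor n/2\rfloor\}$. Partition the indices into $m$ blocks, each containing at least $n/(4m)$ such coordinates. By symmetry and the Paley–Zygmund inequality, the sum of $x_{ij}\alpha_i$ over a block is at least $(\tau_0/4)\sqrt{n/m}$ with probability at least $3/32>1/11$. Hence $X_j^T\alpha\ge(\tau_0/4)\sqrt{nm}$ with probability at least $11^{-m}$, independently over $j$. Since $(p-q)11^{-m}\ge1/22$,
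$$P\big\{\Lambda\ge(\tau_0/4)\sqrt{m/n}\big\}\ge1-e^{-1/22}.$$
Averaging gives a fixed choice of the inactive covariates with the same property. □

**Proof of Theorem 2.7.** Let $\phi(t)=\min(t^2,t_0|t|)$. By (6) and (A5), $E\Delta(v)\ge(f_0/2)\sum_i\phi(v_i)$. For a large constant $K$, let $r=Kd$ and $\mathcal V=\{v\in\mathcal L:\sum_i\phi(v_i)\le r\}$. Splitting the coordinates of $v\in\mathcal V$ according to whether $|v_i|\le t_0$ gives
$$\sigma^Tv=(\Pi\sigma)^Tv\le\|\Pi\sigma\|_2\sqrt r+\|\Pi\sigma\|_\infty r/t_0.$$
By (10) and (A4), $\mathcal R(\mathcal V)\le r\{K^{-1/2}+o(1)\}$.

By Lemma 4.1, $\sup_{v\in\mathcal V}\{E\Delta(v)-\Delta(v)\}\le f_0r/4$ with probability arbitrarily close to one when $K$ and $n$ are large. On this event, $\Delta(v)>0$ for all $v\in\mathcal L$ with $\sum_i\phi(v_i)=r$. By convexity, every minimizer $u$ lies in $\mathcal V$, and then $W=-\Delta(u)\le f_0r/4$.

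For $u\in\mathcal V$ we have $\|u\|_2^2\le r+\|u\|_\infty r/t_0$ and $\|u\|_\infty\le\sqrt h\,\|u\|_2$. Hence $\|u\|_2\le\sqrt r+r\sqrt h/t_0$. Uniformly over oracle estimators, we conclude that
$$W=O_p(q),\qquad\|\hat\beta-\beta_0\|_2=O_p\big(\sqrt{q/n}+q\sqrt{h/n}\big).\tag{18}$$
In particular, $\min_{1\le j\le q}|\hat\beta_j|>a\lambda$ with probability tending to one.

Since $W=\sum_i|\epsilon_i||b_i|$, we have $N\le\#\{i:|\epsilon_i|\le t\}+W/t$ for every $t>0$. Thus $N=O_p(n\gamma)$. Lemma 2.3 gives $N=O_p(n\kappa)$. The first assertion now follows from (3), Hoeffding's inequality and Lemma 2.1.

Now suppose that the errors are identically distributed. Let $\theta=KR_n$, which tends to zero by (10), and let $J=\{i:|U_i-\tau|\le\theta\}$. The functions $\psi_it-\mathbf 1\{i\in J\}(s_it)_+$ are 1-Lipschitz with mean $-\theta|t|$. By Lemma 4.1, with probability at least $1-2e^{-K^2/64}$,
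$$\psi^Tv\le\sum_{i\in J}(s_iv_i)_+\quad\text{for all }v\in\mathcal L.$$
The right side is the support function of the set of vectors $b$ that vanish outside $J$ and have $s_ib_i\in[0,1]$. By the separation theorem, some vector supported in $J$ satisfies (7).

Assume first that no error is zero. The set $J$ consists of the smallest absolute errors of each sign. If both $\sum_i(b_i)_+$ and $\sum_i(-b_i)_+$ exceeded $|J|$, then $b$ would cost more than the vector just found, which is impossible. Since $\sum_ib_i=\sum_i\psi_i$, we obtain
$$N\le2|J|+\Big|\sum_i\psi_i\Big|.$$
The perturbation in Step 1 of the proof of Lemma 2.3 extends this bound to errors that may be zero. Since $E|J|=2KnR_n$ and $nR_n\ge\sqrt n$, we have $N=O_p(nR_n)$. By (10), $N=O_p(n\sqrt{h\log n})$, which proves the second assertion. □

**Proof of (4).** We use the convexity method, as in Knight (1998). Put $t=n^{-1/4}$. For $g=(g_0,g_1,g_2)$ let
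$$v_i(g)=t^4(g_0+g_1x_{i1}/t+g_2x_{i2}),\qquad\Psi_n(g)=t^{-1}\Delta(v(g)).$$
The linear term in (6) contributes $-g_1\xi_n+o_p(1)$ to $\Psi_n(g)$. Here $\xi_n=n^{-1/2}\sum_i\psi_ix_{i1}$ converges in distribution to $\xi\sim N(0,1/12)$.

Let $\Theta(r)=\int_0^r\{\Phi(y)-1/2\}\,dy$, so that $0\le\Theta(r)\le\min(|r|,r^2)$. After the substitution $x_{i1}=ty$, the mean of the remaining term converges to
$$\Psi(g)=\frac12\int_{-\infty}^\infty y^4\,\Theta\Big(\frac{g_0+g_1y+g_2\operatorname{sgn}y}{y^4}\Big)dy<\infty.$$
Its variance is at most
$$nt^{-2}E\big[v_1^2\mathbf 1\{|\epsilon_1|\le|v_1|\}\big]\le Ct^3\int_{|y|\le1/t}(1+|y|)^2\min\Big(1,\frac{1+|y|}{y^4}\Big)dy=O(t^3\log n).$$
Thus the convex functions $\Psi_n$ converge in finite-dimensional distribution to $\Psi(g)-g_1\xi$. By the Skorokhod representation at rational $g$ and convexity, we may take the convergence to be almost sure and locally uniform.

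The function $\Psi$ is strictly convex, and it is differentiable by dominated convergence. The substitution $y\mapsto-y$ shows that $\Psi(g_0,g_1,0)$ is even in $g_0$. Rescaling $y$ by $|g_1|^{1/3}$ gives
$$\Psi(0,g_1,0)=c_1|g_1|^{5/3},\qquad\Big|\frac{\partial\Psi}{\partial g_2}(0,g_1,0)\Big|=c_2|g_1|^{1/3}$$
with $c_1,c_2>0$. On the plane $g_2=0$, the limit function therefore has a unique minimizer $g^*=(0,g_1^*,0)$, where $|g_1^*|=\{3|\xi|/(5c_1)\}^{3/2}$. The rescaled oracle estimators converge to $g^*$, and in particular $\hat\beta_1\to1$.

By (2), each $\alpha\in\mathcal D$ gives a subgradient of $\Psi_n$ at the rescaled oracle estimator, with last coordinate $-n^{-3/4}X_2^T\alpha$. If finite convex functions converge pointwise to a differentiable limit, then their subgradients along a convergent sequence of points converge to the gradient of the limit (Rockafellar, 1970, Theorem 24.5). Hence $n^{1/4}\Lambda\to c_2|g_1^*|^{1/3}$, which is a positive multiple of $|\xi|^{1/2}$. □

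**Proof of (5).** By (7), $N\ge\sup\{\psi^Tv:v\in\mathcal L,\ \|v\|_\infty\le1\}$. For the one-way layout, this supremum is the sum over the $d$ groups of the absolute group totals of $\psi$. It has mean at least $c\sqrt{nd}$ and variance at most $n$. A sufficiently small perturbation of $Z$ changes it by at most one. So $N\ge c\sqrt{nd}$ with probability tending to one.

Let the inactive covariate be a vector $w$ of independent uniform signs. With independent uniform $V_i$, set $\epsilon_i=s_iV_i$ if $s_i=w_i$, and $\epsilon_i=2s_iV_i$ otherwise. Given $w$, the densities obey the stated bounds. Almost surely $b$ is unique, and it is a function of $\epsilon$.

Given $\epsilon$, the $w_i$ are independent. By Bayes' rule, $E(w_is_i\mid\epsilon)$ equals $1/3$ if $|\epsilon_i|\le1$ and equals $-1$ otherwise. Therefore
$$E(w^Tb\mid\epsilon)=\frac N3-\frac43\sum_{|\epsilon_i|>1}|b_i|\ge\frac N3-\frac{4W}3,\qquad\operatorname{Var}(w^Tb\mid\epsilon)\le n.$$
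By (18), $W=O_p(d)$ and $\|\hat\beta-\beta_0\|_2=o_p(1)$. Also $w^T\psi=O_p(\sqrt n)$. Since $d\to\infty$ and $d=o(n)$, we obtain $n\Lambda\ge|w^T\psi-w^Tb|\ge c\sqrt{nd}$ with probability tending to one. Averaging over $w$ gives a fixed sequence of covariates with the same property. □
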